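# Optimal Complex SOR and the Circular Chromatic Number: Exact Worst-Case Rates for a Class of Matrices in Arbitrary Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a consistently ordered matrix whose Jacobi spectrum lies on a complex segment $[-\tilde\mu,\tilde\mu]$ and contains its endpoints, optimal SOR has convergence factor $|1-\omega_{\rm opt}|$. We determine what each other ordering costs. We consider Jacobi matrices $\tilde\mu H$, where $H$ is Hermitian, $\rho(|H|)\le1$ and $\tilde\mu^2\notin[1,\infty)$. For any ordered graph containing a cycle, the best worst-case factor over such matrices is exactly $|1-\omega_{\rm opt}|^{\chi/(2\chi-2)}$, and $\omega_{\rm opt}$ attains it. Here $\chi\ge2$ measures how unevenly the ordering orients the cycles of the graph, and its minimum over all orderings is the circular chromatic number. For Stieltjes matrices, this replaces the exponent $1/2$ in Kahan's bound by the best possible exponent for each $\chi$. With node-dependent parameters, the same law holds when the diagonal varies in a closed convex set disjoint from $[-1,1]$. We also give dimension-independent norm bounds and apply them to the damped Helmholtz equation.

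**Keywords.** successive overrelaxation (SOR), complex shift, consistent ordering, optimal relaxation parameter, circular chromatic number

**Mathematics Subject Classification.** 65F10, 65N22, 05C15

## 1 Introduction

Successive overrelaxation (SOR) visits the unknowns of an $n\times n$ system $Ax=b$ one at a time, and its speed depends on the order of the visits. Write $A=D-E-F$, with $D$ diagonal and nonsingular, $E$ strictly lower triangular and $F$ strictly upper triangular. Given relaxation parameters $\Omega=\operatorname{diag}(\omega_i)$, one sweep is

$$x\mapsto \mathcal L_\Omega x+(D-\Omega E)^{-1}\Omega b,\qquad \mathcal L_\Omega=(D-\Omega E)^{-1}\big((I-\Omega)D+\Omega F\big).\tag{1.1}$$

We write $\mathcal L_\omega$ when $\Omega=\omega I$. The Jacobi matrix is $\mathcal J=D^{-1}(E+F)$, the spectral radius is $\rho$, and $R_\infty=-\log\rho$.

For $\tilde\mu\ne0$ with $\tilde\mu^2\notin[1,\infty)$, put

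$$c=\frac{\tilde\mu}{1+\sqrt{1-\tilde\mu^2}},\qquad \omega_{\rm opt}=\frac{2}{1+\sqrt{1-\tilde\mu^2}}=1+c^2.\tag{1.2}$$

Then $0<|c|<1$ and $1/\tilde\mu=(c+c^{-1})/2$. Suppose $A$ is consistently ordered and the spectrum of $\mathcal J$ lies in $[-\tilde\mu,\tilde\mu]$ and contains $\pm\tilde\mu$. Then $\omega_{\rm opt}$ is optimal and $\rho(\mathcal L_{\omega_{\rm opt}})=|1-\omega_{\rm opt}|$. The real case is due to Young [17]; for the complex case see [9, 12] and the references in [9]. Hocking and Greif [9] recently showed that

$$-\log|1-\omega_{\rm opt}|\sim2\sqrt2\,\sin(\delta/2)\sqrt{|1-\tilde\mu|},\qquad \delta=|\operatorname{Arg}(\tilde\mu-1)|,\tag{1.3}$$

as $\tilde\mu\to1$ outside $[1,\infty)$.

Formula (1.2) makes no reference to the ordering. Yet many discretizations admit no consistent ordering, and others are routinely swept in an inconsistent one. We therefore ask: *what is the exact price of a given ordering, and which ordering is cheapest?*

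For real matrices, the classical bound is Kahan's [11], [17, §12.2]. If $A$ is a Stieltjes matrix (symmetric positive definite with nonpositive off-diagonal entries) and $\tilde\mu=\rho(\mathcal J)$, then in every ordering

$$\omega_{\rm opt}-1\le\rho(\mathcal L_{\omega_{\rm opt}})\le(\omega_{\rm opt}-1)^{1/2}.\tag{1.4}$$

Varga [15] compared consistent with inconsistent orderings. Adams, LeVeque and Young [2] analyzed several orderings of the nine-point Laplacian on a square. We have not found a result that locates a general ordering between the two sides of (1.4). The following quantity does so.

**Definition 1.1.** Let $G$ be a simple graph on $\{1,\dots,n\}$, ordered by its labels. For a cycle $C$ with a direction of traversal, let $C^-$ count its *descents*, the steps to a smaller label. The *flow ratio* of $G$ is

$$\chi=\max_C\frac{|C|}{C^-},$$

taken over all cycles and both directions. For a forest we set $\chi=2$.

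Always $\chi\ge2$, with equality exactly for consistent orderings. An ordering by $p\ge2$ colors has $\chi\le p$ (see Lemma 2.1). The *circular chromatic number* $\chi_c(G)$ is the least circumference of a circle on which the vertices can be placed with neighbors at least one unit of arc apart. Its ceiling is the chromatic number [16]. Goddyn, Tarsi and Zhang [7] proved that $\chi_c(G)$ is the minimum of $\chi$ over the acyclic orientations of $G$, that is, over its orderings, provided $G$ has an edge.

**Definition 1.2.** For $\Sigma\subset\mathbb C$, the class $\mathcal A(G,\Sigma)$ consists of the matrices $A=Z-H$ such that:

- $Z=\operatorname{diag}(z_i)$ with all $z_i\in\Sigma$;
- $H$ is Hermitian, and $H_{ij}=0$ unless $ij$ is an edge of $G$;
- $\rho(|H|)\le1$, where $|H|$ is the entrywise modulus.

For $\Sigma=\{1/\tilde\mu\}$ we have $\mathcal J=\tilde\mu H$, so the Jacobi spectrum lies in $[-\tilde\mu,\tilde\mu]$. Up to a symmetric diagonal scaling, which changes $\mathcal L_\Omega$ by a similarity, these classes contain all Stieltjes matrices and their shifts by nonreal multiples of the diagonal.

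Our main result is that, whenever $G$ contains a cycle,

$$\min_{\omega\in\mathbb C}\ \max_{A\in\mathcal A(G,\{1/\tilde\mu\})}\rho(\mathcal L_\omega)=|1-\omega_{\rm opt}|^{\frac{\chi}{2(\chi-1)}},\tag{1.5}$$

with the minimum attained at $\omega_{\rm opt}$. Young's exponent is the case $\chi=2$, and Kahan's is the limit $\chi\to\infty$. We also prove (1.5) for variable diagonals, where the Jacobi spectrum need not lie on a line. That version uses node-dependent parameters, a device found in [5] and, for complex smoothers, in [8].

The proofs draw on several known ideas. SOR has long been viewed as a damped wave equation on a grid that is skewed in time [1, 6, 13]. The flow ratio governs the concurrency of schedules in which neighbors take turns [3]. Our edge variables are those of transmission-line modeling [10] and of reflection-based quantum walks [14]. The lower bound compares a finite propagation speed with the decay of an inverse, as in [4].

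Section 2 contains the analysis. Section 3 treats the damped Helmholtz equation, including the experiment of [9], and Section 4 concludes.

## 2 Convergence Analysis

We begin with two lemmas that do not mention SOR. For $\theta\in[\frac12,1]$, call $t\in\mathbb R^n$ a *$\theta$-schedule* if

$$1-\theta\le t_j-t_i\le\theta\qquad\text{for every edge } ij\text{ with } i<j.\tag{2.1}$$

The first lemma is the standard argument behind [7].

**Lemma 2.1.** *A $\theta$-schedule exists if and only if $\theta\ge1-1/\chi$.*

*Proof.* Give each ascending step length $\theta$ and each descent length $\theta-1$. Then (2.1) says that $t$ increases along each step by at most its length. Such a $t$ exists if and only if no closed walk has negative length; in that case take distances from a root in each component.

Crossing an edge and returning has length $2\theta-1\ge0$. A cycle has length $\theta|C|-C^-$. Reversing the direction of traversal shows that $\max_C C^-/|C|=1-1/\chi$, which gives the claim. ∎

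For example, $t=0$ is always a $1$-schedule. For an ordering by colors $1,\dots,p$, the choice $t_i=\operatorname{color}(i)/p$ is a $(1-1/p)$-schedule.

**Lemma 2.2.** *Let $H$ be as in Definition 1.2, let $0<r=|c|<1$, and let $|\tau_i|\le1$ for all $i$. Define $T:x\mapsto x'$ by*

$$x_i'=-c^2\tau_ix_i+c(1+\tau_i)\Big(\sum_{j<i}H_{ij}x_j'+\sum_{j>i}H_{ij}x_j\Big).\tag{2.2}$$

*Let $t$ be a $\theta$-schedule and $\Delta=\max t_i-\min t_i$.*

*(i) For every $m\ge1$,*

$$\|T^m\|_2\le K_m\,r^{\,1+(m-1-\Delta)/\theta},\qquad K_m=1+\frac{3m}{\sqrt{1-r^2}}.\tag{2.3}$$

*(ii) If $\theta<1$ and $|\tau_i|=1$ for all $i$, then every eigenvalue of $T$ has modulus at least $r^{1/(1-\theta)}$.*

*Proof.* We first derive an energy inequality that serves both claims.

*Factoring $H$.* By the Perron–Frobenius theorem, applied on each component, there is a positive vector $v$ with $|H|v\le v$. For each edge with $i<j$, write $H_{ij}=|H_{ij}|u_{ij}$ with $|u_{ij}|=1$, and set

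$$\beta_{ij}=\sqrt{|H_{ij}|v_j/v_i},\qquad \beta_{ji}=u_{ij}\sqrt{|H_{ij}|v_i/v_j}.$$

Then $H_{ij}=\overline{\beta_{ij}}\,\beta_{ji}$ for both orders of the indices, and $\sum_j|\beta_{ij}|^2\le1$. Add an entry $\beta_{i0}\ge0$ so that the vector $\beta_i$, indexed by $0$ and the neighbors of $i$, has norm one.

*One update.* Fix $i$. Let $\hat x_j$ be the value of a neighbor $j$ when $i$ is updated, namely $x_j'$ if $j<i$ and $x_j$ if $j>i$. Define vectors $f_i,g_i$ by

$$f_{ij}=\beta_{ji}\hat x_j-c\beta_{ij}x_i,\qquad f_{i0}=-c\beta_{i0}x_i,$$
$$g_{ij}=\beta_{ij}x_i'-c\beta_{ji}\hat x_j,\qquad g_{i0}=\beta_{i0}x_i'.$$

We have $\beta_i^*f_i=\sum_jH_{ij}\hat x_j-cx_i$, so (2.2) becomes

$$x_i'-c^2x_i=c(1+\tau_i)\,\beta_i^*f_i.\tag{2.4}$$

Since $g_i=\beta_ix_i'-c(f_i+c\beta_ix_i)$, it follows that

$$g_i=c\big[(1+\tau_i)\beta_i\beta_i^*-I\big]f_i.\tag{2.5}$$

The matrix in brackets is normal, with eigenvalues in $\{\tau_i,-1\}$. Hence $\|g_i\|\le r\|f_i\|$, with equality if $|\tau_i|=1$.

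*One sweep.* For an edge with $i<j$, put $\varphi_{ij}(x)=\beta_{ji}x_j-c\beta_{ij}x_i$. The definitions give

$$f_{ij}=\varphi_{ij}(x),\qquad f_{ji}=g_{ij},\qquad g_{ji}=\varphi_{ij}(x').$$

Below, sums over $i<j$ run over edges. For positive weights $w_i$, define

$$\Phi_w(x)=\sum_{i<j}w_i|\varphi_{ij}(x)|^2+r^2\sum_iw_i|\beta_{i0}x_i|^2 .$$

Multiplying $\|g_i\|^2\le r^2\|f_i\|^2$ by $w_i$ and summing yields

$$\sum_{i<j}(w_i-r^2w_j)|g_{ij}|^2+\sum_{i<j}w_j|\varphi_{ij}(x')|^2+\sum_iw_i|\beta_{i0}x_i'|^2\le r^2\Phi_w(x).\tag{2.6}$$

This is an equality if $|\tau_i|=1$ for all $i$.

*Proof of claim (i).* Write $\Phi$ for $\Phi_w$ with all weights equal to one, and let $S=\sum_{i<j}|g_{ij}|^2$. By (2.6), $(1-r^2)S\le r^2\Phi(x)$. Therefore

$$\sum_i\|f_i\|^2=\Phi(x)+S\le\frac{\Phi(x)}{1-r^2},$$

and (2.4) gives

$$\|(T-c^2I)x\|\le\frac{2r}{\sqrt{1-r^2}}\,\Phi(x)^{1/2}.\tag{2.7}$$

Also $\Phi(x)\le2\|x\|^2$, because $|\varphi_{ij}(x)|^2\le(1+r^2)(|\beta_{ji}x_j|^2+|\beta_{ij}x_i|^2)$.

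Now take $s=r^{1/\theta}$ and $w_i=s^{-2t_i}$. By (2.1), every edge with $i<j$ satisfies

$$r^2/s^2\le w_j/w_i\le r^{-2}.$$

Moreover $s\ge r^2$. Thus the first sum in (2.6) is nonnegative, and the other two add up to at least $(r^2/s^2)\Phi_w(x')$. We obtain $\Phi_w(Tx)\le s^2\Phi_w(x)$. Since $\max w_i/\min w_i=s^{-2\Delta}$,

$$\Phi(T^lx)\le2s^{2(l-\Delta)}\|x\|^2,\qquad l\ge0.\tag{2.8}$$

Finally,

$$T^m=c^{2m}I+\sum_{l=0}^{m-1}c^{2(m-1-l)}(T-c^2I)T^l .$$

By (2.7), (2.8) and $r^2\le s$, each term of the sum has norm at most $2\sqrt2\,r(1-r^2)^{-1/2}s^{m-1-\Delta}$. The first term has norm at most $rs^{m-1-\Delta}$. This proves (2.3).

*Proof of claim (ii).* Take instead $s=r^{1/(1-\theta)}$ and $w_i=s^{-2t_i}$. Now $r^{-2}\le w_j/w_i\le r^2/s^2$ and $s\le r^2$. The left side of (2.6) is thus at most $(r^2/s^2)\Phi_w(x')$. As (2.6) is an equality, $\Phi_w(Tx)\ge s^2\Phi_w(x)$.

Let $Tx=\lambda x$ with $x\neq0$. If $\Phi_w(x)>0$, then $|\lambda|\ge s$. Otherwise (2.7) gives $\lambda=c^2$, and again $|\lambda|\ge s$. ∎

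**Remark 2.1.** Identity (2.5) explains the exponent. A wave on the edges is damped by the factor $r$ at each vertex it passes. It can make any number of ascending steps within one sweep, but each descent takes a new sweep. The most slowly decaying wave therefore circles the cycle with the largest share of descents, and passes $\chi/(\chi-1)$ vertices per sweep.

We now apply the lemma to SOR. Let $\Sigma$ be a nonempty closed convex set disjoint from $[-1,1]$. Let $z_*$ minimize $|z-1|+|z+1|$ over $\Sigma$, and define $c$ and $r$ by

$$z_*=\tfrac12(c+c^{-1}),\qquad 0<r=|c|<1.\tag{2.9}$$

For $\Sigma=\{1/\tilde\mu\}$ this agrees with (1.2), and $r^2=|1-\omega_{\rm opt}|$.

**Theorem 2.3.** *Let $\Sigma$ and $c$ be as above, let $A\in\mathcal A(G,\Sigma)$, and choose*

$$\omega_i=\frac{(1-c^2)z_i}{z_i-c}.\tag{2.10}$$

*Then $\mathcal L_\Omega$ satisfies (2.3) for every schedule, and*

$$\rho(\mathcal L_\Omega)\le r^{\chi/(\chi-1)}.$$

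*If $\Sigma=\{1/\tilde\mu\}$, then $\Omega=\omega_{\rm opt}I$ and every eigenvalue $\lambda$ of $\mathcal L_{\omega_{\rm opt}}$ lies in the annulus*

$$|1-\omega_{\rm opt}|^{\frac\chi2}\le|\lambda|\le|1-\omega_{\rm opt}|^{\frac{\chi}{2(\chi-1)}}.\tag{2.11}$$

*Proof.* Since $z_*\pm1=(1\pm c)^2/(2c)$, the gradient of $|z-1|+|z+1|$ at $z_*$, written as a complex number, is

$$\frac rc\Big(\frac{1-c}{1-\bar c}+\frac{1+c}{1+\bar c}\Big)=\frac{2r(1-r^2)}{|1-c^2|^2}\,(c^{-1}-c).$$

By minimality and convexity, $\operatorname{Re}\big[(z-z_*)\overline{(c^{-1}-c)}\big]\ge0$ for $z\in\Sigma$. As $z_*$ is the midpoint of $c$ and $c^{-1}$, this means $|z-c^{-1}|\le|z-c|$. In particular $z_i\ne c$, and

$$\tau_i=\frac{c^{-1}-z_i}{z_i-c}$$

satisfies $|\tau_i|\le1$. From (2.10),

$$1-\omega_i=-c^2\tau_i,\qquad \omega_i/z_i=c(1+\tau_i).$$

Hence $\mathcal L_\Omega$ is the map $T$ of Lemma 2.2. Take $\theta=1-1/\chi$, as Lemma 2.1 allows, and apply Gelfand's formula to (2.3). If all $z_i=z_*$, then $\tau_i=1$ and $\omega_i=1+c^2$, and claim (ii) completes (2.11). ∎

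For $\chi=2$, the annulus collapses to the familiar circle $|\lambda|=|1-\omega_{\rm opt}|$. For a triangle with all off-diagonal entries of $H$ equal to $\frac12$, we have $\chi=3$ and the characteristic polynomial is $(\lambda^2-c^3)(\lambda-c^3)$. Both radii are then attained.

The next theorem shows that a different choice of parameters cannot improve the worst case.

**Theorem 2.4.** *Suppose $G$ contains a cycle. Let $z=(c+c^{-1})/2$ with $0<r=|c|<1$, and put $\kappa=\chi/(\chi-1)$.*

*(i) There are matrices $A(\eta)\in\mathcal A(G,\{z\})$, $|\eta|=1$, a unit vector $b$ and a constant $K>0$ with the following property. Perform $m\ge1$ SOR sweeps from the zero vector, and let $y_m$ be any linear combination of the iterates. The parameters may vary with the node and the sweep, but neither they nor the coefficients may depend on $\eta$. Then*

$$\max_{|\eta|=1}\|A(\eta)^{-1}b-y_m\|\ge Kr^{\kappa m}.\tag{2.12}$$

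*In particular, $\max_{|\eta|=1}\rho(\mathcal L_\Omega)\ge r^\kappa$ for every fixed diagonal $\Omega$.*

*(ii) There are real symmetric matrices $H_q\ge0$, with $\rho(H_q)=1$ and with graphs that are cycles of flow ratio $\chi$, such that for $A=zI-H_q$,*

$$\lim_{q\to\infty}\ \min_{\omega\in\mathbb C}\rho(\mathcal L_\omega)=r^\kappa .$$

*Proof of claim (i).* Choose a directed cycle $C$ in $G$ with $\ell$ steps and $p$ descents, where $p/\ell=1-1/\chi$. Thus $\kappa=\ell/p$. Call its vertices $o_0,\dots,o_{\ell-1}$ in the order of traversal. Let $H(\eta)$ equal $\frac12$ on the edges of $C$ and zero elsewhere, except that

$$H_{o_0o_{\ell-1}}=\eta/2,\qquad H_{o_{\ell-1}o_0}=\eta^{-1}/2 .$$

Then $A(\eta)=zI-H(\eta)$ belongs to $\mathcal A(G,\{z\})$. Let $b$ be the coordinate vector of $o_0$.

Put $\gamma=2c/(1-c^2)$. The sequence $u_a=\gamma c^{|a|}$, $a\in\mathbb Z$, satisfies $zu_a-\frac12(u_{a-1}+u_{a+1})=\delta_{a0}$. Therefore

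$$\big(A(\eta)^{-1}b\big)_{o_a}=\gamma\sum_{l\in\mathbb Z}c^{|a+l\ell|}\eta^l,\qquad 0\le a<\ell.\tag{2.13}$$

In (1.1), expand $(D-\Omega E)^{-1}$ as a finite Neumann series. A factor $E$ moves a value along an ascending step, and a factor $F$ moves it along a descent. Each sweep contributes at most one factor $F$, and the first contributes none. Hence $(y_m)_{o_0}$ is a finite sum over closed walks on $C$ with fewer than $m$ descents. A walk of winding number $l$ contributes a constant times $\eta^l$.

A walk with $l>0$ crosses every edge of $C$ at least $l$ times in the direction of traversal, so it has at least $lp$ descents. For $l=\lceil m/p\rceil$, the coefficient of $\eta^l$ in $(y_m)_{o_0}$ is therefore zero. By (2.13), the corresponding Fourier coefficient of the error has modulus

$$|\gamma|r^{\ell l}\ge|\gamma|r^{\ell}r^{\kappa m}.$$

This proves (2.12).

Now fix $\Omega$, and suppose that $\max_\eta\rho(\mathcal L_\Omega)<s<r^\kappa$. The resolvent of $\mathcal L_\Omega$ is then bounded on the compact set $|\lambda|=s$, $|\eta|=1$. Cauchy's formula gives $\|\mathcal L_\Omega^m\|=O(s^m)$ uniformly in $\eta$. The error of the $m$th iterate is $\mathcal L_\Omega^mA(\eta)^{-1}b$, and $A(\eta)^{-1}b$ is bounded. This contradicts (2.12).

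*Proof of claim (ii).* Let $C_q$ be the cycle of length $q\ell$ that covers $C$ exactly $q$ times. Order its vertices by the labels of their images in $C$, breaking ties arbitrarily; tied vertices are not adjacent. The flow ratio of $C_q$ is $\chi$. Let $H_q$ be half its adjacency matrix.

Rotation by $\ell$ steps commutes with $E$ and $F$. Its eigenspaces split the SOR matrix of $zI-H_q$ into the SOR matrices $\mathcal L_\omega(\eta)$ of $A(\eta)$, restricted to $C$, with $\eta^q=1$.

Since $|\det\mathcal L_\omega|=|1-\omega|^{q\ell}$, only the disk $|1-\omega|\le1$ matters for the minimum. On the product of this disk with the unit circle, $\rho(\mathcal L_\omega(\eta))$ is uniformly continuous. Hence its maximum over $\eta^q=1$ converges, uniformly in $\omega$, to its maximum over $|\eta|=1$. That maximum is at least $r^\kappa$ by claim (i) with $G=C$. Theorem 2.3 gives the matching upper bound. ∎

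Combining the two theorems answers the question of the introduction.

**Corollary 2.5.** *Suppose $G$ contains a cycle, and let $\Sigma$ and $r$ be as in (2.9). Among all rules that choose $\Omega$ as a function of the diagonal $Z$,*

$$\min_{\Omega(\cdot)}\ \sup_{A\in\mathcal A(G,\Sigma)}\rho(\mathcal L_\Omega)=r^{\chi/(\chi-1)},$$

*and the rule (2.10) is optimal. In particular, (1.5) holds. If the ordering may also be chosen, the optimal value is*

$$r^{\chi_c(G)/(\chi_c(G)-1)}.$$

*Proof.* The upper bound is Theorem 2.3. The lower bound is Theorem 2.4(i) with $z=z_*$. The value increases with $\chi$, so the last statement follows from the theorem of [7] quoted in Section 1. ∎

By (1.3), the worst-case rate of a fixed ordering for a constant diagonal is asymptotic to

$$\frac{\chi}{\chi-1}\,\sqrt2\,\sin(\delta/2)\sqrt{|1-\tilde\mu|},\qquad \tilde\mu\to1,\quad\tilde\mu\notin[1,\infty).$$

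Thus the ordering and the phase of $\tilde\mu-1$ enter as independent factors.

**Remark 2.2.** For a nondiagonal Stieltjes matrix, Theorem 2.3 sharpens the upper bound in (1.4) to

$$\rho(\mathcal L_{\omega_{\rm opt}})\le(\omega_{\rm opt}-1)^{\chi/(2\chi-2)}.$$

By Theorem 2.4(ii), this is the best bound in terms of $\rho(\mathcal J)$ and $\chi$, even if $\omega$ is tuned to each matrix. An ordering with exponent at least $3/4$ exists exactly when the graph is 3-colorable, so finding the best ordering in this sense is NP-hard. For planar graphs, the four color theorem always provides the exponent $2/3$.

**Remark 2.3.** The hypothesis $\rho(|H|)\le1$ cannot be weakened to $\rho(H)\le1$. Let $H$ be real symmetric on the cycle $1,2,3,4$, with $H_{12}=H_{23}=H_{34}=-H_{14}=1/\sqrt2$. Then $H^2=I$. For $\tilde\mu=2\sqrt6\,\mathrm i$, the Jacobi spectrum is $\{\pm\tilde\mu\}$ and $\omega_{\rm opt}=1/3$. The red–black ordering gives convergence factor $2/3$. In the given ordering, with $\xi=\omega_{\rm opt}^2\tilde\mu^2/2=-4/3$,

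$$\operatorname{tr}\mathcal L_{\omega_{\rm opt}}=4(1-\omega_{\rm opt})+4\xi-\xi^2=-40/9 .$$

Hence $\rho(\mathcal L_{\omega_{\rm opt}})\ge10/9$, and SOR diverges.

## 3 Example: damped Helmholtz equation in several orderings

Consider

$$-\nabla^2u-(1-\mathrm i\alpha)k(\vec x)^2u=\psi,\qquad \alpha>0,\quad k(\vec x)\ge k_{\min}>0,$$

on an $N\times N$ grid with mesh size $h$, where $N\ge3$. After division by the central coefficient of the Laplacian, each stencil in Table 1 gives a matrix $Z-H$. Here $H\ge0$ has row sums at most one, and

$$z_i=1-\nu(1-\mathrm i\alpha)k_i^2h^2 .$$

We use the natural, row-by-row ordering of the grid points $(j_1,j_2)$.

| Stencil and boundary condition | $\nu$ | Schedule $t$ | $\chi$ | Exponent $\frac{\chi}{2(\chi-1)}$ |
|---|---|---|---|---|
| 5-point, Dirichlet | $1/4$ | $(j_1+j_2)/2$ | $2$ | $1$ |
| 7-point equilateral, Dirichlet | $1/4$ | $(j_1+j_2)/3$ | $3$ | $3/4$ |
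| 9-point, Dirichlet | $3/10$ | $(j_1+2j_2)/4$ | $4$ | $2/3$ |
| 5-point, periodic | $1/4$ | $(j_1+j_2)/N$ | $N$ | $N/(2N-2)$ |

*Table 1. Flow ratios of the natural ordering. The 7-point stencil has neighbors $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$ in lattice coordinates.*

Each schedule bounds $\chi$ from above by Lemma 2.1. In the last three rows, equality follows from a triangle, a 4-clique and a grid line, respectively.

Take $\Sigma=\{1-\nu(1-\mathrm i\alpha)k^2h^2:k\ge k_{\min}\}$. The function $|z-1|+|z+1|$ is convex and has a global minimum at $z=1$, so $z_*$ corresponds to $k_{\min}$. Writing $z_*=\cosh(\log c)$ and expanding, Theorem 2.3 gives, for the parameters (2.10),

$$R_\infty(\mathcal L_\Omega)\ge\frac{\chi}{\chi-1}\sqrt{\nu\big(\sqrt{1+\alpha^2}-1\big)}\;k_{\min}h\,(1+o(1)),\qquad h\to0.\tag{3.1}$$

This needs neither smoothness of $k$ nor an upper bound on it. For the 5-point Dirichlet problem and small $\alpha$, the right side is approximately $\alpha k_{\min}h/\sqrt2$. This is the rate found in [9] for constant $k$.

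For constant $k$, two more precise statements hold. The first shows that the worst case occurs for a standard discretization.

**Proposition 3.1.** *For the periodic 5-point problem with constant $k$, in the natural ordering,*

$$\rho(\mathcal L_{\omega_{\rm opt}})=|1-\omega_{\rm opt}|^{N/(2N-2)}.$$

*Proof.* Theorem 2.3 gives the upper bound. Choose $\zeta$ with $\zeta^{N-1}=c$, and set $x_{j_1j_2}=\zeta^{j_1+j_2}$ and $x'=\zeta^Nx$. At every node, including those next to the periodic seam, two neighbors have the current value $\zeta x_{j_1j_2}$ and two have $\zeta^{N-1}x_{j_1j_2}$. The update (2.2), with $\tau_i=1$, thus reduces to

$$\zeta^N+c^2=c(\zeta+\zeta^{N-1}),$$

which holds. So $\zeta^N$ is an eigenvalue, of modulus $r^{N/(N-1)}$. ∎

For even $N$, the red–black ordering of the same matrix is therefore faster by a factor of exactly $2-2/N$.

With Dirichlet conditions the natural ordering is consistent, but it takes about $2N$ sweeps to profit from this. As in [9], let $h=1/(N+1)$ and $\tilde\mu=\cos(\pi h)/\big(1-(1-\mathrm i\alpha)k^2h^2/4\big)$.

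**Proposition 3.2.** *For the Dirichlet 5-point problem with constant $k$, in the natural ordering and with $r^2=|1-\omega_{\rm opt}|$,*

$$\|\mathcal L_{\omega_{\rm opt}}^m\|_2\le K_m\,r^{\max\{m,\;2m-2N+1\}}\qquad(m\ge1),$$

$$\|\mathcal L_{\omega_{\rm opt}}^m\|_2\ge\frac{r^m}{m+1}\qquad(1\le m\le2N-2).$$

*Proof.* Rescale so that $H$ is the adjacency matrix divided by $4\cos\pi h$. Then $\rho(H)=1$ and $z=1/\tilde\mu$. The upper bound is (2.3), applied with the $1$-schedule $t=0$ and with the $\frac12$-schedule of Table 1, for which $\Delta=N-1$.

For the lower bound, start from the coordinate vector of $(N,N)$. By induction, after $m$ sweeps the vector vanishes where $j_1+j_2<2N-m$. At a grid point $(N-a,N-m+a)$ with $0\le a\le m$, it equals

$$\binom ma\Big(\frac{c}{2\cos\pi h}\Big)^m .$$

For $m\le2N-2$ we may take $a=\lfloor m/2\rfloor$, and then $\binom ma\ge2^m/(m+1)$. ∎

Up to the stated prefactors, the norm thus decays at half its asymptotic rate during the first $2N-2$ sweeps.

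This bears on the experiments in [9]. For $N=80$, $k=16\pi$ and $\alpha=\frac12$, formula (1.2) gives $|1-\omega_{\rm opt}|\approx0.803$, with no small-$\alpha$ approximation. The asymptotic rate predicts 63 sweeps for a reduction by $10^{-6}$, and half that rate predicts 126. The reported count is 114, which lies inside the transient window of 158 sweeps. The ordering is not specified in [9], and the reported counts concern residuals for a random right-hand side. Proposition 3.2 therefore offers a possible explanation of the discrepancy, rather than a derivation of the counts.

## 4 Concluding remarks

On the class of Definition 1.2, the ordering affects the optimal worst-case rate of SOR through a single number, its flow ratio. For a constant diagonal, the parameter of the consistently ordered theory remains minimax optimal in every ordering of a graph with a cycle. The rate is multiplied by $\chi/(2\chi-2)$, and the best orderings are those that realize the circular chromatic number. By Theorem 2.4(i), neither node-dependent parameters nor semi-iterative acceleration improves the worst-case rate.

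These are worst-case statements. An individual matrix may converge faster and may have a different best parameter, as happens for the nine-point Dirichlet problem [2]. It would be interesting to characterize the families of discretizations for which the bound is asymptotically attained. Remark 2.3 shows that an extension to $\rho(|H|)>1$ will require different parameters or further hypotheses.
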